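# Minimax-Optimal Low-Rank Quantum Kernel Acquisition under Finite-Shot Measurements: Spectral Guarantees without Stable Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Do and Nguyen (2026a) bound the spectral error of a rank-$r$ surrogate for an $n\times n$ quantum Gram matrix measured with $N_s$ shots per entry. Their theorem assumes a stable pivot path, leaves the approximation error of that path uncontrolled, and multiplies the shot noise by a constant exponential in $r$. We remove all three limitations when $n$ is large relative to $r$. Using at most $2nr$ distinct entries and $2nrN_s$ shots, our algorithm returns a positive-semidefinite surrogate of rank at most $r$ with spectral error

$$O\Big(\frac{F}{\sqrt r}+n\sqrt{\frac{v}{rN_s}}+\epsilon\,\frac Tr\Big).$$

Here $F$ and $T$ are Frobenius and trace tails of the spectrum, $v\le1/4$ bounds the mean variance of a shot, and $\epsilon\le1$ decays polynomially in $n$. The first two terms contain no logarithm or condition number, and neither can be improved by any adaptive algorithm. This determines the minimax error up to an absolute constant. We also show that no method restricted to $r$ full columns can attain the bound, even with exact entries.

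## 1 INTRODUCTION

A quantum kernel method compares inputs through the overlap of their encoded states and passes the resulting Gram matrix $K$ to a classical learner, such as a support vector machine (Havlíček et al., 2019). Acquiring $K$ consumes two resources. Every distinct entry needs its own circuit, and every circuit must be repeated to reduce sampling noise.

Low-rank approximation reduces the number of circuits, but it can amplify the noise. For their incomplete Cholesky method ICAQKL, Do and Nguyen (2026a, Theorem 2) prove

$$\|K-\widetilde K\|\le\varepsilon_r+(2\beta_r+\Delta_r)\Delta_r,\qquad \Delta_r\le C_{r,\tau,B,\kappa}\sqrt{\frac{n\log(2M_r/\delta)}{2N_s}}.\tag{1}$$

Here $\varepsilon_r$ and $\beta_r$ are the error and the factor norm of exact Cholesky along the selected pivots, and $M_r\le nr$ is the number of queries. The result assumes that all pivots stay above $\tau$ and all factor rows have norm at most $B$. Since $\tau\le1\le B$, their recursion for the constant gives $C_{r,\tau,B,\kappa}\ge2^{r-1}$. Thus (1) asks for exponentially many shots as the rank grows, and it does not say how small $\varepsilon_r$ is.

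The difficulty is to find good pivots from noisy data without inverting a small, badly measured quantity. We use noisy Cholesky only to obtain rough sampling probabilities. These select a pool of about $\sqrt{nr}$ candidates, whose entire Gram matrix fits within the budget. We then choose $r$ pivots from the pool by a rule that controls approximation error and noise amplification together.

Our contributions are the following.

- **Acquisition without stability assumptions.** Theorem 1 holds for every fidelity Gram matrix of sufficient size and every $N_s\ge1$. It replaces $\varepsilon_r$ by spectral tails. Its shot term decreases as $r^{-1/2}$, whereas that of (1) grows at least as $2^r$. The algorithm also reports a bound on its own error.
- **Matching lower bounds.** Theorem 2 and Corollary 2 determine the optimal error for a joint budget of circuits and shots.
- **Separation from column methods.** Greedy and randomly pivoted Cholesky lose at least a factor $\log r$ in the worst case, however many shots they use.
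- **QSVM stability.** Corollary 1 transfers the bound to the classifier without a quadratic-growth assumption.

## 2 RELATED WORKS

Gentinetta et al. (2024) study the shot cost of training quantum support vector machines (QSVMs). Xu et al. (2026) and Miroszewski (2026) allocate shots according to their effect on a particular learner. The closest guarantees for finite-shot low-rank surrogates are (1) and the ridge Nyström bound of Do and Nguyen (2026b). The shot term of the latter grows with the number of landmarks and with the inverse ridge parameter.

Sampling entries at random (Achlioptas and McSherry, 2007) gives error of order $n\sqrt{n/N}$ from $N$ shots, up to logarithms, but uses a new circuit for essentially every shot. For other noise models, Hu et al. (2021) analyze noisy column sampling under incoherence and conditioning assumptions. Bakshi et al. (2020) and Bhattacharjee et al. (2026) give additive Frobenius-norm guarantees under adversarial corruption.

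With exact entries, ridge leverage sampling (Musco and Musco, 2017) and randomly pivoted Cholesky (Chen et al., 2025; Epperly, 2026) give errors governed by the trace tail. Musco and Woodruff (2017) introduced the idea of reading a $\sqrt{nr}\times\sqrt{nr}$ submatrix. Building on it, Bakshi et al. (2020) obtain spectral error $O(F/\sqrt r)$ from $nr\operatorname{polylog}n$ exact entries. Their bound has no analogue of our third term, but it does not cover shot noise.

Our proof uses several known ideas. We compare adaptive sampling with volume sampling as in Deshpande and Vempala (2006); Epperly (2026) has sharper noiseless trace bounds. Our selection rule is the barrier method of Batson et al. (2012), applied to column selection as in Boutsidis et al. (2014). Shifting a Nyström approximation for stability is also standard (Tropp et al., 2017). What is new is the finite-shot construction built from these tools, and its optimal joint dependence on circuits and shots.

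## 3 PRELIMINARIES

**Fidelity kernels and shots.** The Gram matrix has entries $K_{ij}=|\langle\phi(x_i)|\phi(x_j)\rangle|^2$. It is positive semidefinite (PSD), has entries in $[0,1]$, and has unit diagonal. Our upper bound uses only these properties. A *shot* on $(i,j)$ returns an independent Bernoulli variable with mean $K_{ij}$. Algorithms learn about $K$ only through shots, which they may choose adaptively. Define

$$v_j=\frac1n\sum_iK_{ij}(1-K_{ij}),\qquad \bar v=\frac1n\sum_jv_j\le\min\Big\{\frac14,\frac{\|K\|}n\Big\}.$$

**Notation.** We write $\|\cdot\|$ for the spectral or Euclidean norm, and $\lesssim$ for inequality up to an absolute constant. The eigenvalues of $K$ are $\lambda_1\ge\dots\ge\lambda_n$. For a PSD matrix $A$, let $T_k(A)=\sum_{j>k}\lambda_j(A)$. Put

$$T_k=T_k(K),\qquad F_k=\Big(\sum_{j>k}\lambda_j^2\Big)^{1/2}.$$

The Schur complement of the principal block $A_{\mathcal I\mathcal I}$ in $A$ is denoted $A/\mathcal I$.

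## 4 METHODOLOGY

### 4.1 Finite-Shot Screened Factorization

The inputs are a rank $r=16m$, a shot count $N_s$, a failure probability $\delta$, and a positive number $v$ with $\bar v\le v\le1/4$. The choice $v=1/4$ is always valid. Set

$$L=\log\frac{16n}\delta,\qquad \sigma=3\sqrt{\frac{rL}{N_s}},\qquad M=\lceil\sqrt{nrv}\,\rceil,\qquad d=M+m.$$

**Algorithm 1: Screened quantum kernel acquisition**

*Stage 1: exploration.*

1. Initialize $\hat s_i=1+\sigma$ for all $i$.
2. For $t=1,\dots,m$, draw a new pivot $p_t$ with probability proportional to $\hat s_i$. Measure its column with $N_s$ shots per entry, reusing entries already measured. For every index $i$ not yet chosen, set
$$g_{it}=\frac{\widehat K_{ip_t}-\sum_{u<t}g_{iu}g_{p_tu}}{\sqrt{\hat s_{p_t}}},\qquad \hat s_i\leftarrow\hat s_i-g_{it}^2.$$
3. Reset $\hat s_p=\sigma$ on $P=\{p_1,\dots,p_m\}$. Put $\widehat Z=\sum_i\hat s_i$ and $\mu=16L\widehat Z/M$.

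*Stage 2: screening.*

4. For $a\le m$, let $j_a=p_a$ and $w_a=\mu/\sigma$. For $m<a\le d$, draw $j_a$ independently from $(\hat s_i/\widehat Z)_i$ and let $w_a=\widehat Z/(M\hat s_{j_a})$. Let $S$ have columns $\sqrt{w_a}\,e_{j_a}$, and put $\omega=\sum_aw_a$.
5. Form a symmetric estimate $\widehat A$ of $A=S^\top KS$, with exact diagonal and $\lceil nrN_sw_aw_b/(2\omega^2)\rceil$ fresh shots for each pair $a<b$. Put $\theta=\mu+6\omega\sqrt{d/(nrN_s)}$.
6. For each $a$, repeat the following $h=\lceil20L/v\rceil$ times: choose $i$ uniformly, take two shots $\xi,\xi'$ on $(i,j_a)$, and record $\xi(1-\xi')$. Let $\hat v_a$ be $v$ plus twice the average record.
7. Put $D=\operatorname{diag}(n\hat v_aw_a/N_s)$ and $\Gamma=\widehat A^2+\theta^2I+D$. Choose $\mathcal I\subset[d]$ of size $r$ by applying the deterministic rule of Lemma 4 to $\Gamma$. Set
$$X=\Gamma_{\mathcal I\mathcal I}^{-1}\Gamma_{\mathcal I,:},\qquad \hat e=\big(8T_{r/8}(\Gamma)/r+\|D\|\big)^{1/2}.$$

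*Stage 3: acquisition.*

8. For each $a\in\mathcal I$, measure column $j_a$ with $N_s$ fresh shots per entry and multiply it by $\sqrt{w_a}$. Collect these columns in $\widehat B\in\mathbb R^{n\times r}$.
9. Return $\hat e$ and
$$\widetilde K=\widehat BX(\widehat A+4\hat eI)^{-1}X^\top\widehat B^\top.$$

If a score becomes nonpositive, or $\widehat A+4\hat eI$ is not positive definite, the algorithm aborts and returns $\widetilde K=0$.

### 4.2 Path-Free Finite-Shot Stability

**Theorem 1 (Finite-shot kernel acquisition).** Let $K$ be any fidelity Gram matrix. Let $N_s\ge1$, $\delta\in(0,1)$, $\gamma\in(0,1]$, and $r=16m$ for an integer $m\ge\log(4/\delta)$. Assume

$$nv^3\ge r^{1+\gamma}L^6,\tag{2}$$

and put

$$k=\Big\lfloor\frac{\gamma r}{80}\Big\rfloor,\qquad \epsilon=L\Big(\frac{r^{1+\gamma}}{nv}\Big)^{1/4}\le1.$$

Algorithm 1 measures at most $2nr$ distinct entries with at most $2nrN_s$ shots. Its output is PSD and has rank at most $r$. With probability at least $1-\delta$,

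$$\|K-\widetilde K\|\le28\,\hat e\ \lesssim\ \frac{F_{r/16}}{\sqrt r}+n\sqrt{\frac v{rN_s}}+\epsilon\,\frac{T_k}r.\tag{3}$$

In particular,

$$\|K-\widetilde K\|\lesssim\frac{T_k}r+n\sqrt{\frac v{rN_s}}.\tag{4}$$

*Proof sketch.* The shift $\sigma$ dominates the noise on all small principal submatrices simultaneously. Hence Stage 1 scores have constant relative accuracy, whichever path is taken. Any remaining inefficiency of Stage 1 is absorbed by the size of the pool.

The first two summands of $\Gamma$ dominate the Gram matrix of the true pool columns $KS$, up to a constant. The third accounts for the noise that Stage 3 will add. A small Schur complement of $\Gamma$ therefore ensures that $\widehat BX$ approximates all of $KS$. A variational identity then converts this into a bound on $K-\widetilde K$. The complete proof is in Appendices A.1–A.4.

The parameter $\gamma$ appears only in the analysis. For $v=1/4$ and fixed $\delta$, a fixed $\gamma$ covers ranks up to nearly $n^{1/(1+\gamma)}$, and $\gamma=1/\log r$ covers ranks up to $n/\operatorname{polylog}n$. If the kernel has rank at most $r/\epsilon^2$, the last term of (3) is at most $F_k/\sqrt r$. For a fixed feature map on $q$ qubits the rank is at most $4^q$, so this holds for all large $n$.

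When (2) permits $v=\bar v$, the shot term is at most $\sqrt{n\|K\|/(rN_s)}$. In (1), $\beta_r^2\ge\|K\|-\varepsilon_r$. So whenever $\varepsilon_r\le\|K\|/2$, the amplification constant $C_{r,\tau,B,\kappa}\ge2^{r-1}$ is replaced by $O(r^{-1/2})$.

### 4.3 Integration with QSVM

The $n$ points may include unlabeled test inputs, whose dual variables are fixed at zero. Let $Y$ be the diagonal matrix of labels, extended by $+1$ on unlabeled points. The QSVM minimizes

$$J_K(\alpha)=\tfrac12\alpha^\top YKY\alpha-\mathbf 1^\top\alpha\quad\text{subject to}\quad 0\le\alpha_i\le C,\quad \mathbf 1^\top Y\alpha=0.$$

**Corollary 1 (QSVM stability).** Let $\alpha^\star$ and $\widetilde\alpha$ be any minimizers for $K$ and $\widetilde K$, and let $\mathcal E=\|K-\widetilde K\|$. Then $J_K(\widetilde\alpha)-J_K(\alpha^\star)\le nC^2\mathcal E$. For every input $z$, with exact kernel vector $k_z$,

$$|k_z^\top Y(\widetilde\alpha-\alpha^\star)|\le C\sqrt{2n\mathcal E}.$$

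The decision values on the $n$ points, excluding the intercept, satisfy

$$n^{-1/2}\|KY\alpha^\star-\widetilde KY\widetilde\alpha\|\le C\big(\sqrt{2\|K\|\mathcal E}+\mathcal E\big).$$

The first inequality is from Do and Nguyen (2026a, Theorem 3). The others follow from a standard feature-space argument (cf. Cortes et al., 2010) and need no growth constant. Theorem 1 bounds $\mathcal E$ in all three.

**Computational characteristics.** The classical work is $O(nr^2+rd^3)$ with $d\le\sqrt{nr}$, which is larger than for ICAQKL. Table 1 compares the quantum resources and error bounds.

*Table 1: Spectral-error guarantees under finite-shot access.*

| Method | Entries | Shots | Structural term | Shot term |
|---|---|---|---|---|
| Random entries | up to $nrN_s$ | $nrN_s$ | none | $\widetilde O(n/\sqrt{rN_s})$ |
| ICAQKL, stable path | $nr$ | $nrN_s$ | $\varepsilon_r$ | at least $2^r\beta_r\sqrt{n/N_s}$ |
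| Algorithm 1 | $2nr$ | $2nrN_s$ | $O(F_{r/16}/\sqrt r+\epsilon T_k/r)$ | $O(n\sqrt{v/(rN_s)})$ |

## 5 LOWER BOUNDS

The following bounds allow randomized, adaptive algorithms and outputs of any rank.

**Theorem 2 (Limits of acquisition).** In each case there is a fidelity Gram matrix on which the stated error occurs with probability at least $1/3$.

**(a) Shots.** Let $n\ge2$, $0<v\le1/4$ and $N\ge n/v$. Any algorithm using at most $N$ shots has error $\gtrsim n\sqrt{nv/N}$ on a matrix of rank at most three with $\bar v\le v$.

**(b) Entries.** Let $n\ge1600\,r\log(4000r)$ and $0<\rho\le1$. Any algorithm reading at most $2nr$ exact entries has error $\gtrsim\rho n/r$ on a matrix with $T_1\le\rho n$, $F_1\le\rho n/\sqrt r$ and $\bar v\le\rho(1-\rho)$.

**(c) Columns.** Let $r$ and $n/r$ exceed absolute constants, and let $0<\rho\le1$. Any algorithm seeing only the diagonal and $r$ exact columns has error $\gtrsim\rho n\log r/r$ on a matrix with $T_1\le\rho n$.

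Part (b) is of the same kind as lower bounds of Musco and Woodruff (2017) and Bhattacharjee et al. (2024); we include a proof for fidelity kernels. Parts (a) and (b) show that the first two terms of (3) are necessary. Part (c) shows that no improved analysis of ICAQKL, or of randomly pivoted Cholesky, could yield (4).

**Corollary 2 (Minimax error).** Assume the hypotheses of Theorem 1 with $\delta=1/4$, $k\ge3$ and $rN_sv\ge1$. Let $0\le T\le nv$; if $v=1/4$, any $0\le T\le n$ is allowed. Consider the fidelity Gram matrices with $T_k\le T$ and $\bar v\le v$. The smallest error that can be guaranteed on this class with probability $3/4$, using $2nr$ distinct entries and $2nrN_s$ shots, is

$$\Theta\Big(\frac Tr+n\sqrt{\frac v{rN_s}}\Big).$$

*Proof.* The upper bound is (4). For the lower bound, apply (a) with $N=2nrN_s$ and, if $T>0$, (b) with $\rho=T/n$. Condition (2) implies the size requirement in (b). ∎

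## 6 CONCLUSION

The optimal error is the sum of a circuit term and a shot term. Restricting measurements to $O(nr)$ circuits therefore need not amplify the shot noise.

The result has limits. It concerns a new algorithm, and its structural term need not be below $\varepsilon_r$ on every individual matrix. Condition (2) is asymptotic and far exceeds the sizes in current experiments; we report none. We do not know whether the factor $\epsilon$ is optimal. Finally, we prove no guarantee for extending the surrogate to inputs outside the $n$ given points, or for biased hardware noise.

## APPENDIX A: THEORETICAL ANALYSIS

Write $\phi_i=K^{1/2}e_i$, so that $\sum_i\phi_i\phi_i^\top=K$, and put $\Lambda=n\sqrt{v/(rN_s)}$. We have $L>\log9$, and (2) implies

$$\frac{rL^3}v\le\sqrt{nrv}\le M\le d\le1.1\sqrt{nrv}\le n,\qquad nv\ge8rL^2.\tag{5}$$

### A.1 Concentration Bounds

**Lemma 1 (Symmetric noise).** Let $E$ be a symmetric $d'\times d'$ matrix with zero diagonal. Suppose its entries above the diagonal are independent and satisfy $\mathbb Ee^{tE_{ab}}\le e^{t^2s^2/2}$ for all real $t$. Then

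$$\Pr\big(\|E\|>4s\sqrt{d'\log9+u}\big)\le2e^{-u}.$$

*Proof.* For a unit vector $x$, the variable $x^\top Ex$ is sub-Gaussian with variance proxy at most $2s^2$. Hence $\Pr(|x^\top Ex|>t)\le2e^{-t^2/(4s^2)}$. The sphere has a $1/4$-net of size at most $9^{d'}$, and $\|E\|$ is at most twice the maximum of $|x^\top Ex|$ on the net. A union bound finishes the proof. ∎

By Hoeffding's lemma, the error of an average of $N$ shots satisfies the hypothesis with $s=1/(2\sqrt N)$.

**Lemma 2 (Additive matrix Chernoff bound).** Let $W$ be a sum of independent PSD matrices of dimension at most $n$, each of norm at most $b$. With probability at least $1-\delta/8$,

$$\mathbb EW\preceq2W+8bL\,I,\qquad W\preceq2\,\mathbb EW+8bL\,I.$$

*Proof.* We use the following case of Tropp (2012, Theorem 1.1). Suppose independent PSD matrices of dimension at most $n$ and norm at most $R$ have expected sum $I$. Then their sum has an eigenvalue below $1/2$ with probability at most $ne^{-1/(8R)}$, and an eigenvalue above $2$ with probability at most $n(e/4)^{1/R}$.

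Append deterministic PSD summands, each of norm at most $b$, with total $8bL\,I$. Conjugate by $(\mathbb EW+8bL\,I)^{-1/2}$ and take $R=1/(8L)$. Each failure probability is at most $ne^{-L}=\delta/16$. ∎

### A.2 Finite-Shot Exploration

Let $\Psi=I+\sigma^{-1}\sum_{p\in P}\phi_p\phi_p^\top$.

**Lemma 3 (Scores and total mass).** With probability at least $1-5\delta/16$, Stage 1 does not abort and

$$\phi_i^\top\Psi^{-1}\phi_i+\sigma\le2\hat s_i\quad\text{for all }i,\qquad \widehat Z\le22\,r^{\gamma/4}(T_k+n\sigma).$$

*Proof.* We may suppose that a complete symmetric table $\widehat K$ of $N_s$-shot estimates is drawn in advance, with unit diagonal. Apply Lemma 1 with $u=(m+2)L$ to each of the at most $n^{m+1}$ principal submatrices of $\widehat K-K$ of size $m+1$. Except with probability $2e^{-L}\le\delta/16$, all of them have norm at most $2\sqrt{5mL/N_s}\le\sigma/2$. Fix such a table.

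Put $H=K+\sigma I$ and $\widehat H=\widehat K+\sigma I$. On every principal block of size at most $m+1$,

$$\tfrac12H\preceq\widehat H\preceq\tfrac32H.$$

Stage 1 is Cholesky elimination on $\widehat H$, and Schur complements preserve the semidefinite order. So after the pivots $P_t=\{p_1,\dots,p_t\}$, the score of each remaining index $i$ is between $1/2$ and $3/2$ times $(H/P_t)_{ii}$. In particular, it is positive.

For $i\notin P$, the Woodbury identity gives $(H/P)_{ii}=\phi_i^\top\Psi^{-1}\phi_i+\sigma$. For $i\in P$, we have $\phi_i^\top\Psi^{-1}\phi_i\le\sigma=\hat s_i$. This proves the first claim.

Let $Z_t=\operatorname{tr}(H/P_t)$. This sequence is nonincreasing. Also $Z_{j-1}\ge\lambda_j(H)$, because $j-1$ elimination steps subtract a matrix of rank $j-1$. Each sampling probability is at most three times its exact counterpart, and the product of the exact pivots is a determinant. Therefore

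$$\Pr(p_1,\dots,p_m)\le\frac{3^m\det H_{PP}}{Z_0Z_1\cdots Z_{m-1}}.$$

Let $T=T_k(H)\le T_k+n\sigma$, and let $\mathrm e_j$ denote the $j$th elementary symmetric polynomial. Summing determinants over all ordered paths gives $m!$ times $\mathrm e_m$ of the eigenvalues of $H$. Separating the first $k$ eigenvalues bounds this sum by

$$m!\sum_{j=0}^k\mathrm e_j\big(\lambda_1(H),\dots,\lambda_k(H)\big)\frac{T^{m-j}}{(m-j)!}\le T^{m-k}\prod_{j=1}^k\big(T+m\lambda_j(H)\big).$$

Set $a=14r^{\gamma/4}$. On a path with $Z_m>aT$, we have $Z_{j-1}\ge\max\{T,\lambda_j(H)\}$ for $j\le k$, and each of the other $m-k$ denominators exceeds $aT$. Since $k\le\gamma m/5$ and $14^{4/5}>3e$,

$$\Pr(Z_m>aT)\le3^m(1+m)^ka^{-(m-k)}\le e^{-m}\le\delta/4.$$

Finally, $\widehat Z\le\frac32Z_m+m\sigma$, which gives the second claim. ∎

### A.3 Screening

**Lemma 4 (Barrier selection).** Let $\Gamma$ be a positive definite $d\times d$ matrix, and let $r<d$ be a positive multiple of 8. A deterministic rule finds, in $O(rd^3)$ operations, a set $\mathcal I$ of size $r$ with

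$$\|\Gamma/\mathcal I\|\le8T_{r/8}(\Gamma)/r.$$

*Proof.* Put $Z=2T_{r/8}(\Gamma)$ and $\tau_t=(2t-r)/(4Z)$. Starting from $\mathcal U=[d]$, we delete one index at a time. After $t$ deletions we maintain

$$Q:=\big((\Gamma^{-1})_{\mathcal U\mathcal U}-\tau_tI\big)^{-1}\succ0,\qquad \operatorname{tr}Q\le Z.$$

Initially,

$$\operatorname{tr}Q=\sum_j\Big(\frac1{\lambda_j(\Gamma)}+\frac r{4Z}\Big)^{-1}\le\frac r8\cdot\frac{4Z}r+\frac Z2=Z.$$

Let $Q'$ be defined like $Q$, with $\tau_{t+1}$ in place of $\tau_t$. Since $\|Q\|\le Z$ and $\tau_{t+1}-\tau_t=1/(2Z)$, we have $Q\preceq Q'\preceq2Q$. Hence

$$\operatorname{tr}Q'-\operatorname{tr}Q=\frac{\operatorname{tr}(QQ')}{2Z}\le\frac{\operatorname{tr}(Q'^2)}{2Z}.$$

Deleting an index $a$ replaces $Q'$ by $Q'/\{a\}$, which lowers the trace by $(Q'^2)_{aa}/Q'_{aa}$. Delete an index maximizing this ratio. The maximum is at least $\operatorname{tr}(Q'^2)/\operatorname{tr}Q'\ge\operatorname{tr}(Q'^2)/(2Z)$, so the invariant is preserved.

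Let $\mathcal I$ consist of the $r$ deleted indices. Then $(\Gamma/\mathcal I)^{-1}=(\Gamma^{-1})_{\mathcal U\mathcal U}\succ\frac r{4Z}I$, as required. ∎

Define $\Sigma=K^{1/2}SS^\top K^{1/2}$ and $U=4nv+r\mu/\sigma$.

**Lemma 5 (Properties of the pool).** Condition on any outcome of Stage 1 satisfying Lemma 3. With probability at least $1-3\delta/8$, all of the following hold:

1. $K\preceq2\Sigma+\mu I$, and $\lambda_{j+m}(A)\le2\lambda_j+\mu$ for $1\le j\le d-m$.
2. $\max_aw_a\le\mu/\sigma$ and $\sum_aw_a(v_{j_a}+v)\le U$.
3. $\|\widehat A-A\|\le\theta-\mu$.
4. $\max\{v,v_{j_a}\}\le\hat v_a\le3v_{j_a}+2v$ for all $a$.

*Proof.* Put $b=2\widehat Z/M$, so that $\mu=8bL$. For $a>m$, Lemma 3 gives

$$w_a\big(\phi_{j_a}^\top\Psi^{-1}\phi_{j_a}+\sigma\big)\le b.\tag{6}$$

Split $\Sigma=\Sigma_P+\Sigma'$ into the contributions of $a\le m$ and $a>m$. Then $\mu\Psi=\mu I+\Sigma_P$ and $\mathbb E\Sigma'=K$. By (6), Lemma 2 applies to $\Psi^{-1/2}\Sigma'\Psi^{-1/2}$ and gives

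$$K\preceq2\Sigma'+\mu\Psi,\qquad \Sigma'\preceq2K+\mu\Psi.$$

The first inequality yields $K\preceq2\Sigma+\mu I$. The second yields $\Sigma\preceq2K+\mu I+2\Sigma_P$. Since $\operatorname{rank}\Sigma_P\le m$ and $A$ has the same nonzero eigenvalues as $\Sigma$, Weyl's inequality proves item 1.

By (6), $w_a\le b/\sigma$ for $a>m$. The sum $\sum_{a>m}w_a(v_{j_a}+v)$ has mean at most $2nv$. By the scalar case of Lemma 2, it is at most $4nv+\mu/\sigma$. The first $m$ terms add at most $m\mu/(2\sigma)$. This proves item 2.

Given the pool, the entries of $\widehat A-A$ satisfy Lemma 1 with $s^2=\omega^2/(2nrN_s)$. Taking $u=L\le d$ proves item 3, except with probability $\delta/16$.

Each record in step 6 is Bernoulli with mean $v_{j_a}$. By Bernstein's inequality, their average is within $(v_{j_a}+v)/2$ of this mean, except with probability $2e^{-3hv/28}\le2e^{-2L}$. A union bound over $a$ proves item 4, except with probability $\delta/16$. ∎

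### A.4 Proof of Theorem 1

**Resources.** Stage 1 uses at most $nr/16$ entries and $nrN_s/16$ shots. By (5), step 5 uses at most $d^2/2\le nr/4$ entries and $d^2/2+nrN_s/4\le nrN_s/2$ shots. Step 6 uses $2dh\le nr/4$ shots. Stage 3 uses at most $nr$ entries and $nrN_s$ shots. These sum to less than the stated budgets. The output is PSD of rank at most $r$ by construction.

From now on, assume the conclusions of Lemmas 3 and 5. Since $\Gamma\succeq\theta^2I$ and $d\ge r$, we have $\hat e\ge\theta\ge\mu$. Item 3 then shows that $\widehat A+4\hat eI$ is positive definite.

**Noise in the final columns.** Condition on Stages 1 and 2. Let $\Xi\in\mathbb R^{n\times r}$ contain the unweighted errors of step 8. Its entries are independent and centered. Put $V=\operatorname{diag}(n\hat v_a/N_s)_{a\in\mathcal I}$, and let $\zeta_i^\top$ be the rows of $\Xi V^{-1/2}$. By item 4,

$$\sum_i\mathbb E\,\zeta_i\zeta_i^\top=\operatorname{diag}(v_{j_a}/\hat v_a)\preceq I.$$

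By Hoeffding's inequality, all entries of $\Xi$ are at most $\sqrt{L/N_s}$ in absolute value, except with probability $2nre^{-2L}\le\delta/16$. A row obeying this bound has $\|\zeta_i\|^2\le rL/(nv)\le1/(8L)$.

Apply Lemma 2 to the matrices $\zeta_i\zeta_i^\top$, each replaced by zero if its row violates the bound. This replacement can only decrease the mean. We obtain

$$\|\Xi V^{-1/2}\|^2\le3,\tag{7}$$

except with probability $3\delta/16$. The total failure probability is at most $14\delta/16$.

**Recovery of the pool columns.** Items 1 and 3 give

$$(KS)^\top(KS)\preceq2A^2+\mu A\preceq3A^2+\mu^2I\preceq6\widehat A^2+6\theta^2I\preceq6\Gamma.\tag{8}$$

Let $E_{\mathcal I}$ consist of the columns of the $d\times d$ identity indexed by $\mathcal I$, and put $\Pi=I-E_{\mathcal I}X$. Then $\Pi^\top\Gamma\Pi$ is $\Gamma/\mathcal I$ padded with zeros. By Lemma 4, $\|\Gamma^{1/2}\Pi\|\le\hat e$. Consequently, by (8) and $D\preceq\Gamma$,

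$$\|KS\Pi\|\le\sqrt6\,\hat e,\qquad \|D_{\mathcal I\mathcal I}^{1/2}X\|=\|D^{1/2}(I-\Pi)\|\le2\hat e.$$

Since $\widehat B=KSE_{\mathcal I}+\Xi V^{-1/2}D_{\mathcal I\mathcal I}^{1/2}$, inequality (7) gives

$$\|\widehat BX-KS\|\le(\sqrt6+2\sqrt3)\,\hat e\le6\hat e.\tag{9}$$

**Total kernel error.** For a unit vector $x$, completing the square gives

$$x^\top(K-\widetilde K)x=\min_y\Big\{\|K^{1/2}(x-Sy)\|^2-2x^\top(\widehat BX-KS)y+y^\top(\widehat A-A+4\hat eI)y\Big\}.$$

By (9), the middle term has absolute value at most $12\hat e\|y\|\le12\hat e+3\hat e\|y\|^2$. By item 3, the last term lies between $3\hat e\|y\|^2$ and $5\hat e\|y\|^2$. The minimum is therefore at least $-12\hat e$. It is at most

$$12\hat e+\min_y\big\{\|K^{1/2}(x-Sy)\|^2+8\hat e\|y\|^2\big\}=12\hat e+x^\top K^{1/2}\Big(I+\frac\Sigma{8\hat e}\Big)^{-1}K^{1/2}x.$$

Item 1 gives $K\preceq16\hat e\,(I+\Sigma/(8\hat e))$, so the final quadratic form is at most $16\hat e$. Hence $\|K-\widetilde K\|\le28\hat e$.

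**Size of $\hat e$.** By items 1 and 3, the $(j+m)$th singular value of $\widehat A$ is at most $2\lambda_j+\theta$. Since $r/8=2m$,

$$T_{r/8}(\Gamma)\le T_{2m}(\widehat A^2)+d\theta^2+\operatorname{tr}D\le8F_m^2+3d\theta^2+\operatorname{tr}D.$$

Items 2 and 4 give $\omega\le U/v$ and $\operatorname{tr}D\le3nU/N_s\le U^2/(vN_s)$. Using $d^2\lesssim nrv$ and $r/v\le d$,

$$d\theta^2+\operatorname{tr}D\lesssim d\mu^2+\frac{U^2}{vN_s}\lesssim d\mu^2+\frac{n^2v}{N_s}+\frac{r\mu^2}{Lv}\lesssim d\mu^2+r\Lambda^2.$$

The same items give

$$\|D\|\lesssim\frac{n\mu}{\sigma N_s}\le\frac{\mu\Lambda}{\sqrt v}\le\Lambda^2+\frac{d\mu^2}r.$$

Thus $\hat e\lesssim F_m/\sqrt r+\Lambda+\mu\sqrt{d/r}$. By (5) and Lemma 3,

$$\mu\sqrt{\frac dr}\lesssim\frac{L\widehat Z}r\Big(\frac r{nv}\Big)^{1/4}\lesssim\epsilon\,\frac{T_k+n\sigma}r=\epsilon\,\frac{T_k}r+3\epsilon\sqrt{\frac Lv}\,\Lambda.$$

Condition (2) says exactly that $\epsilon\sqrt{L/v}\le1$. This proves (3).

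Finally, $T_k\ge(m-k)\lambda_m\ge r\lambda_m/20$. Hence $F_m^2\le\lambda_mT_k\le20T_k^2/r$, and (4) follows. ∎

### A.5 Proof of Corollary 1

Every feasible $\alpha$ has $\|\alpha\|^2\le nC^2$, so $|J_K(\alpha)-J_{\widetilde K}(\alpha)|\le nC^2\mathcal E/2$. Applying this at both minimizers proves the first inequality.

Put $u=Y(\widetilde\alpha-\alpha^\star)$. First-order optimality of $\alpha^\star$ gives

$$\tfrac12u^\top Ku\le J_K(\widetilde\alpha)-J_K(\alpha^\star)\le nC^2\mathcal E.$$

Cauchy–Schwarz in feature space gives $|k_z^\top u|^2\le u^\top Ku$, which proves the second inequality. For the third, use $\|Ku\|^2\le\|K\|\,u^\top Ku$ and $\|(K-\widetilde K)Y\widetilde\alpha\|\le C\sqrt n\,\mathcal E$. ∎

### A.6 Proof of Theorem 2

We draw $K$ at random and may condition on the algorithm's internal randomness. Write $E=\widetilde K-K$.

**Part (a).** Use the one-qubit states $\cos\vartheta_i|0\rangle+\sin\vartheta_i|1\rangle$. Then $K_{ij}=\cos^2(\vartheta_i-\vartheta_j)$, and $K$ has rank at most three.

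Give $n_0=\lfloor n/2\rfloor$ reference points the angle zero. Give the other $n_1$ points the angles $\sqrt v/2+\eta b_i$, where the $b_i$ are independent fair bits and $\eta=\sqrt{n/N}/100$. All angle differences are at most $\sqrt v$, so $\bar v\le v$. Flipping $b_i$ changes the overlap of point $i$ with each reference by

$$g=\sin(\sqrt v+\eta)\sin\eta\gtrsim\sqrt v\,\eta.$$

Guess $b_i$ by averaging $\widetilde K_{ij}$ over the references and rounding to the nearer possible value. Let $t=\lceil40N/n_1\rceil\le81N/n$. At most $2N/t\le n_1/20$ points take part in more than $t$ shots.

Fix the other bits, and stop the run if it requests a $(t+1)$st shot involving $i$. Under the two values of $b_i$, the laws of a shot involving $i$ have Bhattacharyya coefficient at least $\cos\eta$. Other shots have identical laws. By backward induction, the stopped transcripts have coefficient at least $\cos^t\eta$. Their total variation distance is thus at most $\sqrt{1-\cos^{2t}\eta}\le\eta\sqrt t\le0.1$.

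The expected fraction of correct guesses is therefore at most $0.55+0.05$. By Markov's inequality, at least $n_1/10$ guesses are wrong with probability at least $1/3$. Each wrong guess gives $|(E\mathbf 1_{\rm ref})_i|\ge gn_0/2$. Hence

$$\|E\|\ge g\sqrt{n_0n_1/40}\gtrsim n\sqrt{nv/N}.$$

**Cluster kernels.** Partition the points into clusters, and let $B_{ij}$ indicate that $i$ and $j$ share a cluster. Assign point $i$ the state $\sqrt{1-a}\,|0\rangle+\sqrt a\,|\text{cluster of }i\rangle$, where $(1-a)^2=1-\rho$ and the cluster states are orthonormal and orthogonal to $|0\rangle$. This gives

$$K=(1-\rho)\mathbf 1\mathbf 1^\top+\rho B.$$

Thus $T_1\le\rho n$, $F_1\le\rho\|B\|_F$ and $\bar v\le\rho(1-\rho)$.

**Part (b).** Draw independent uniform labels $c_i\in[\ell]$ with $\ell=200r$, and let $\mathcal S_a$ be the cluster with label $a$. By Chernoff's bound, with probability at least $0.9$ all cluster sizes lie in $[n/(2\ell),2n/\ell]$. Call such labelings balanced. They satisfy $F_1\le\rho n/\sqrt r$.

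Given the output and all labels except $c_i$, guess $c_i$ to be the label $a$ maximizing the average of $\widetilde K_{ij}$ over $j\in\mathcal S_a\setminus\{i\}$. Ignore empty sets.

At most $n/20$ rows have more than $t=80r$ queried entries. Fix the other labels, and consider the run in which the first $t$ off-diagonal queries involving $i$ all return $1-\rho$. This run tests at most $t$ labels and makes at most one guess, independently of $c_i$. The actual run agrees with it unless $c_i$ is a tested label. So the probability of a correct guess with at most $t$ queries in row $i$ is at most $(t+1)/\ell\le0.405$.

The expected fraction of correct guesses is thus at most $0.455$. By Markov's inequality, with probability at least $1/3$ the labeling is balanced and at least $n/10$ guesses are wrong.

Let $E_0$ be $E$ with its diagonal set to zero, so that $\|E_0\|\le2\|E\|$. For a balanced labeling, a wrong guess at $i$ implies $|(E_0\mathbf 1_{\mathcal S_a})_i|\ge\rho n/(8\ell)$ for some $a$. Therefore

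$$\frac n{10}\Big(\frac{\rho n}{8\ell}\Big)^2\le\sum_a\|E_0\mathbf 1_{\mathcal S_a}\|^2\le4n\|E\|^2.$$

This gives $\|E\|\gtrsim\rho n/r$. Averaging yields a single balanced labeling with the required property.

**Part (c).** Put $\ell=\lceil2r/\log r\rceil$. Independently, make each point a singleton with probability $1/2$, and otherwise give it a uniform label in $[\ell]$. When a column is read, reveal that point's label and its whole cluster. This information determines the column.

Suppose $j$ labels remain undiscovered. The unrevealed points are conditionally independent. Each is a singleton with probability $\ell/(\ell+j)$ and has any given undiscovered label with probability $1/(\ell+j)$. The next column therefore discovers a label with probability at most $j/\ell$. So each step multiplies the expectation of $1/(j+1)$ by at most $1+1/\ell$.

The probability of discovering every label within $r$ steps is consequently at most

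$$\frac{e^{r/\ell}}{\ell+1}\le\frac{\log r}{2\sqrt r}.$$

At most $r$ singletons are revealed. So for $r$ and $n/r$ large enough, with probability at least $0.9$ some label $a$ is undiscovered and at least $n/3$ points are unrevealed.

Condition on such a transcript, which fixes the output, and draw two independent completions $K,K'$. Let $\mathcal S$ consist of the points that have label $a$ in the first completion and are singletons in the second. Its size is binomial with mean at least $n/(12\ell)$. Hence $|\mathcal S|\ge n/(24\ell)$ with probability at least $0.9$.

On $\mathcal S\times\mathcal S$ we have $K-K'=\rho(\mathbf 1\mathbf 1^\top-I)$, so $\|K-K'\|\ge\rho(|\mathcal S|-1)$. The output is at least half this distance from one of the two completions. By symmetry, the error is $\gtrsim\rho n/\ell\gtrsim\rho n\log r/r$ with probability at least $0.9\cdot0.45>1/3$. ∎
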